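# Path classification by stochastic non-linear recurrent neural networks: sharp dimension-free sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labelled paths are needed to train a continuous-time stochastic recurrent neural network (RNN) when the spectral norms of its weights and the energy of its inputs are bounded, but its size and the dimension of the inputs are not. Let $\rho$ be the ratio of signal amplitude to noise amplitude. For the identity activation, $O(\rho^2)$ examples are known to suffice. We prove that for every Lipschitz activation that is not affine, the sample complexity is
$$\exp\Big((2+o(1))\frac{\log^2\rho}{\log\log\rho}\Big).$$
Empirical risk minimisation attains this bound with all weights trained. This includes the ReLU, for which no dimension-free bound exists without noise. The matching lower bound holds for every learning rule, even with a frozen connectivity matrix of small norm. For a large sigmoidal reservoir with independent Gaussian connections, we show that the sample complexity drops to $\rho^4$, up to logarithmic factors, at every value of the gain.

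## 1. Introduction

A biological neural circuit is recurrent, noisy and very large compared with the number of examples from which it learns. A statistical theory of such circuits therefore needs guarantees that do not count neurons. Bartolomaeus, Boutaib, Nestler and Rauhut [BBNR] gave one for a continuous-time stochastic RNN with identity activation and a trained pre-processing map and read-out. Suppose that the pre-processing map has spectral norm at most $\Lambda$, the inputs have $L^2$-norm at most $R$ and the noise has amplitude $\sigma$. Their bound then shows that $O(\rho^2)$ examples suffice, where
$$\rho=\Lambda R/\sigma .$$
The proof uses the explicit Gaussian law of the hidden state, and the non-linear case is left for future work. Three questions arise:

- Do the same assumptions control generalisation for a non-linear activation, possibly with a trained connectivity matrix?
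- If so, how many more examples does the non-linearity require?
- Does the random connectivity used in reservoir computing bring a statistical advantage?

For a fixed accuracy and large $\rho$, the answers are as follows.

| Activation | Connectivity | Sample complexity |
|---|---|---|
| identity | frozen, of bounded norm | $O(\rho^2)$ [BBNR] |
| sigmoidal | large, i.i.d. Gaussian | $\rho^4$, up to a factor $\log^6\rho$ (Theorem 5.3) |
| Lipschitz, not affine | trained or worst frozen, of bounded norm | $\rho^{(2+o(1))\log\rho/\log\log\rho}$ (Theorem 4.2) |

The last rate comes from two competing effects. Each passage of the signal through the activation can multiply the sample complexity by about $\rho^2$. On the other hand, $L$ passages attenuate the signal by about $L!$, so it is lost in the noise once $L!$ exceeds $\rho$.

We work under the following conventions:

- Every neuron receives its own Brownian noise, of the same amplitude.
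- The time horizon and the bound on the connectivity are arbitrary but fixed. No stability condition is imposed.
- Sample complexities are taken uniformly over the input dimension. Our lower bounds use inputs whose dimension grows with $\rho$. We do not study the computational cost of training.

Earlier bounds for non-linear networks involve other quantities. Those of [KS] and [Mar] grow with the number of parameters. So does the bound of Fathollah Pour and Ashtiani [FA], who showed that noise makes the dependence on the sequence length logarithmic. The signature and Chen–Fliess methods of [FMVB, HR] need analytic activations and a smallness condition on the weights. The norm-based bounds of [BFT, GRS, MS, FO] need a Frobenius or stronger norm of at least one weight matrix.

The closest work on spectral norms alone is that of Vardi, Shamir and Srebro [VSS], on noiseless feed-forward networks. They obtain dimension-free bounds for one hidden layer with an activation given by a power series, and for deeper networks with monomial activations. They also prove that no such bound exists for the ReLU. To our knowledge, no bound in terms of spectral norms alone was available for RNNs with a general Lipschitz activation.

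Section 2 describes the learning setup. Section 3 proves the generalisation error bound, by expanding the response of the network both in the number of passages through the activation and in the scales of the activation. Section 4 proves that this bound is sharp, and Section 5 treats random connectivity.

## 2. The learning setup

### 2.1. The recurrent network

Fix $T,\sigma,g>0$ and a $1$-Lipschitz function $\phi:\mathbb R\to\mathbb R$, which acts on vectors coordinate by coordinate. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathbf e_i$ for the canonical basis vectors. An input is a continuous path $x:[0,T]\to\mathbb R^r$ with $\int_0^T|x(t)|^2\,dt\le R^2$. The hidden state solves
$$dy(t)=\big(-y(t)+W\phi(y(t))+ux(t)\big)\,dt+\sigma\,dB(t),\qquad y(0)=0,\tag{2.1}$$
where $W\in\mathbb R^{n\times n}$, $u\in\mathbb R^{n\times r}$ and $B$ is an $n$-dimensional Brownian motion with filtration $(\mathcal F_t)$. Since the noise is additive, (2.1) has a unique solution for every continuous path $B$.

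### 2.2. Hypothesis classes

The network assigns to $x$ the random label
$$H(x)=\operatorname{sign}\big(\langle\omega,y(T,x)\rangle+b\big).$$

**Notation 2.1.** For a given $W$, the class $\mathcal H_W$ consists of these classifiers with $\|u\|\le\Lambda$, $|\omega|=1$ and $b\in\mathbb R$. The class $\mathcal H$ is the union of the $\mathcal H_W$ over all $n$ and all $W$ with $\|W\|\le g$.

Replacing $y,\phi,u,x,b$ by $y/\sigma,\ \phi(\sigma\,\cdot)/\sigma,\ u/\Lambda,\ \Lambda x/\sigma,\ b/\sigma$, we assume from now on that
$$\sigma=\Lambda=1,\qquad R=\rho\ge1 .$$
Limits $\rho\to\infty$ are taken with the original $\phi,\sigma,g,T$ and the accuracy fixed.

### 2.3. Risk and sample complexity

As in [BBNR], the loss of $H$ on an example $(x,v)$, with $v\in\{-1,1\}$, is
$$\mathbb P_B(H(x)\ne v)=\tfrac12\big(1-v\,\mathbb E_BH(x)\big).$$
Its mean under the data distribution is the risk $\mathcal R(H)$. Its mean over $m$ independent examples is the empirical risk $\widehat{\mathcal R}(H)$.

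Let $\varepsilon\in(0,1/2)$. The sample complexity $m_\varepsilon(\mathcal H')$ of a class $\mathcal H'$ is the least $m$ with the following property. For every $r$, some learning rule using $m$ examples has expected risk at most $\inf_{\mathcal H'}\mathcal R+\varepsilon$ under every data distribution. The rule may return any classifier, in $\mathcal H'$ or not.

## 3. Generalisation error bounds

In this section, constants $C$ depend only on $g$, $T$ and, once it is introduced, an integer $A$. They never depend on $n$, $r$, $\rho$ or $\phi$.

### 3.1. Solution to the SDE

**Notation 3.1.** We set $\mathcal Kf(t)=\int_0^te^{-(t-s)}f(s)\,ds$ and $\xi(t)=\int_0^te^{-(t-s)}dB(s)$, so that
$$y=\xi+\mathcal Kux+\mathcal KW\phi(y).$$
We write $y^0$ for the solution with zero input and the same noise, and call $z=y-y^0$ the *response*.

The response satisfies
$$z=\mathcal Kux+\mathcal KW\big[\phi(y^0+z)-\phi(y^0)\big].\tag{3.1}$$
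The Cauchy–Schwarz and Gronwall inequalities give $|\mathcal Kux(t)|\le\rho$ and $|z(t)|\le\rho e^{gt}$.

A continuous process $Z(t,B)$ is called *$M$-Lipschitz* if
$$|Z(t,B)-Z(t,B')|\le M\sup_{s\le t}|B(s)-B'(s)|.$$
A process is *$M$-regular* if it has the form $B(t)+\int_0^tZ(s)\,ds$ with $Z$ $M$-Lipschitz. Convex combinations of $M$-regular processes are $M$-regular. By Gronwall's inequality, $y$ is $C$-Lipschitz and $C$-regular for every input.

The Gaussian Poincaré inequality [Bog] states that a functional that is $M$-Lipschitz for the Cameron–Martin norm has variance at most $M^2$. Applied to the increments of $B$ after time $s$, it gives
$$\operatorname{Var}\big(\langle a,Z(t)\rangle\mid\mathcal F_s\big)\le M^2(t-s)\tag{3.2}$$
for every $M$-Lipschitz $Z$, every unit vector $a$ and all $s\le t$.

**Lemma 3.2.** *Let $Y$ be $M$-regular, $|a|=1$ and $s\le t$. Then*
$$\langle a,Y(t)\rangle=\mu_s(t)+\langle a,B(t)-B(s)\rangle+V_s(t),$$
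*where $\mu_s(t)$ is $\mathcal F_s$-measurable and $\mathbb E[V_s(t)^2\mid\mathcal F_s]\le M^2(t-s)^3$. Consequently, for every hypothesis in $\mathcal H$, every input and every $\gamma\in(0,1]$,*
$$\mathbb P\big(|\langle\omega,y(T)\rangle+b|\le\gamma\big)\le C\sqrt\gamma .\tag{3.3}$$

*Proof.* Take $V_s(t)=\int_s^t\langle a,Z(t')-\mathbb E[Z(t')\mid\mathcal F_s]\rangle\,dt'$, and use (3.2) and Minkowski's inequality. For (3.3), take $t=T$ and $s=T-\gamma T$. The event $|V_s(T)|>\gamma$ has probability at most $C\gamma$. Given $\mathcal F_s$, the sum of $b$ and the other two terms is Gaussian with variance $\gamma T$. It therefore lies in $[-2\gamma,2\gamma]$ with probability at most $C\sqrt\gamma$. ∎

### 3.2. The averaging effect of the noise

The next lemma shows that the fine scales of the activation have little effect on the response, even though their Lipschitz constants are not small. This is an instance of regularisation by noise [Dav, CG], and the conditioning on short intervals follows the idea of stochastic sewing [Lê]. We need a version whose constants do not depend on $n$.

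For an $\mathbb R^n$-valued process $\Delta$ with $\Delta(0)=0$, put
$$[\Delta]=\sup_{0\le s<t\le T}\frac{\big(\mathbb E|\Delta(t)-\Delta(s)|^2\big)^{1/2}}{(t-s)^{1/2}} .$$

**Lemma 3.3.** *Let $\eta\in(0,1]$, and let $\chi\in C^2(\mathbb R)$ satisfy $|\chi|\le\eta$, $|\chi'|\le1$ and $|\chi''|\le1/\eta$. If $Y$ and $\widetilde Y$ are $M$-regular, then*
$$\big[\mathcal K\big(\chi(Y)-\chi(\widetilde Y)\big)\big]\le C(M,T)\,\eta^{1/4}\,[Y-\widetilde Y].$$

*Proof.* In this proof $C$ depends on $M$ and $T$. Let $\Delta=Y-\widetilde Y$ and $Y^\theta=\widetilde Y+\theta\Delta$. Then $\chi(Y)-\chi(\widetilde Y)=G\Delta$, where $G$ is diagonal with entries $G_i=\int_0^1\chi'(Y_i^\theta)\,d\theta\in[-1,1]$.

Fix $i$, $\theta$ and an interval $I=[s,s+\eta]\subset[0,T]$. By Lemma 3.2, on $I$ we have $Y_i^\theta=\mu+\beta+V$, where $\mu$ is $\mathcal F_s$-measurable and $\beta=B_i-B_i(s)$. For a standard Gaussian variable $N$, integration by parts gives $|\mathbb E\chi'(c+\sqrt\tau N)|\le\eta/\sqrt\tau$ for all $c$. Conditioning at the earlier of the two times, we obtain
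$$\mathbb E\Big[\Big(\int_I\chi'(\mu+\beta)\Big)^2\,\Big|\,\mathcal F_s\Big]\le2\iint_{t<t',\ t,t'\in I}\frac{\eta\,dt\,dt'}{\sqrt{t'-t}}\le3\eta^{5/2}.$$
Restoring $V$ changes the integral by at most $\eta^{-1}\int_I|V|$, which has conditional $L^2$-norm at most $M\eta^{3/2}$. Integrating over $\theta$ gives, for every $i$,
$$\mathbb E\Big[\Big(\int_IG_i\Big)^2\,\Big|\,\mathcal F_s\Big]\le C\eta^{5/2}.$$
Write $\Delta(t)=\Delta(s)+(\Delta(t)-\Delta(s))$ on $I$. Since $\Delta(s)$ is $\mathcal F_s$-measurable, summing over the coordinates gives
$$\Big(\mathbb E\Big|\int_IG\Delta\Big|^2\Big)^{1/2}\le C\eta^{5/4}\big(\mathbb E|\Delta(s)|^2\big)^{1/2}+\eta^{3/2}[\Delta]\le C\eta^{5/4}[\Delta].$$

An arbitrary interval $[s,t]$ consists of at most $(t-s)/\eta$ such intervals and a remainder of length at most $\min(\eta,t-s)\le\sqrt{\eta(t-s)}$. On the remainder we use $|G_i|\le1$. Hence $F=\int_0^\cdot G\Delta$ satisfies $[F]\le C\eta^{1/4}[\Delta]$. Finally, $\mathcal K(G\Delta)=F-\mathcal KF$ and $[\mathcal KF]\le C[F]$. ∎

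### 3.3. A multiscale expansion of the response

Let $\phi^{(\eta)}(t)=\mathbb E\phi(t+\eta N)$ with $N$ standard Gaussian. Its first two derivatives are bounded by $1$ and $1/\eta$. Fix an integer $A\ge1$ and $\lambda\in\{2,4,8,\dots\}$, and set
$$\phi_0=\phi^{(1/\lambda)},\qquad\phi_k=\phi^{(\lambda^{-k-1})}-\phi^{(\lambda^{-k})}\quad(k\ge1).$$
Then $\phi=\sum_k\phi_k$ uniformly, $|\phi_k'|\le2$ and $|\phi_k''|\le2\lambda^{k+1}$. Define
$$\Psi_k(f)=\mathcal KW\big[\phi_k(y^0+f)-\phi_k(y^0)\big].$$
Starting from $z^0=z^{0,q}=\mathcal Kux$, we consider two recursions:
$$z^{l+1}=\mathcal Kux+\sum_{k\ge0}\Psi_k(z^l),\qquad z^{l+1,q}=\mathcal Kux+\sum_{k=0}^q\Psi_k(z^{l,q-k})\quad(0\le q\le A).\tag{3.4}$$
The first is the Picard iteration for (3.1). In the second, the scale indices along any chain of compositions add up to at most $q$. The cost of the fine scales is thus paid once in total, which is what allows a sharp exponent for non-smooth $\phi$.

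**Proposition 3.4.** *For every path $B$ and all $l,q,t$, we have $|z^{l,q}(t)|\le C\rho$. Moreover, for $L\ge1$,*
$$\mathbb E\,|z(T)-z^{L,A}(T)|\le\rho\,C^L\Big(\frac1{L!}+\lambda^{-A/4}\Big).$$

*Proof.* Put $\bar g=2g(A+1)$. By induction, all the iterates in (3.4) are bounded by $\rho e^{\bar gt}$.

Suppose that $y^0$ is $M$-Lipschitz, and let $M_l(t)$ be the largest Lipschitz constant in $B$ of an iterate of order $l$ at time $t$. Then $M_0=0$ and $M_{l+1}(t)\le\bar g\int_0^t(M_l+2M)$, so that $M_l(t)\le2M(e^{\bar gt}-1)$. Since $(\mathcal Kf)'=f-\mathcal Kf$, the time derivatives of the iterates are $C$-Lipschitz too. Therefore $y^0$, $y^0+z^l$ and $y^0+z^{l,q}$ are all $C$-regular. The same identity bounds the derivative of $z^l$ by $C\rho$ in $L^2(0,T)$, whence $[z^l]\le C\rho$.

For $k\ge1$, the function $\phi_k$ is a sum of functions $\phi^{(\eta/2)}-\phi^{(\eta)}$ over distinct dyadic $\eta\le\lambda^{-k}$. One third of each such function satisfies the assumptions of Lemma 3.3. Summing the geometric series gives
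$$[\Psi_k(f)-\Psi_k(\tilde f)]\le C\lambda^{-k/4}[f-\tilde f]$$
whenever each of $f,\tilde f$ is an iterate or zero. For $k=0$, the same inequality follows from $|\phi_0'|\le1$. Subtracting the two recursions, we get
$$[z^{l+1}-z^{l+1,q}]\le C\sum_{k=0}^q\lambda^{-k/4}[z^l-z^{l,q-k}]+C\rho\sum_{k>q}\lambda^{-k/4}.$$
Thus $E_l=\max_q\lambda^{q/4}[z^l-z^{l,q}]$ satisfies $E_0=0$ and $E_{l+1}\le CE_l+C\rho$. It follows that $[z^L-z^{L,A}]\le\rho C^L\lambda^{-A/4}$. The usual Picard estimate $|z(T)-z^L(T)|\le\rho e^{gT}(gT)^{L+1}/(L+1)!$ completes the proof. ∎

### 3.4. The cost of one passage through the activation

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs. For a bounded set $K\subset\mathbb R^m$, define
$$\kappa(K)=\max_{\emptyset\ne J\subset\{1,\dots,m\}}\frac1{\sqrt{\#J}}\ \mathbb E\sup_{f\in K}\Big|\sum_{j\in J}\varepsilon_jf_j\Big| .$$
This quantity is homogeneous, subadditive under sums of sets and unchanged by taking closed convex hulls. Taking singletons $J$ shows that $|f_j|\le\kappa(K)$ for all $f\in K$.

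We say that $K$ *$\tau$-shatters* $J$ if there are levels $c_j$ such that every sign pattern $(s_j)_{j\in J}$ has some $f\in K$ with $s_j(f_j-c_j)\ge\tau$ on $J$. This forces $\#J\le\kappa(K)^2/\tau^2$.

We use the following covering theorem ([ABCH]; [AB, Theorem 12.8]). Let $\tau\le1$ and $d\ge1$. If $K\subset[-1,1]^m$ does not $(\tau/4)$-shatter any set of more than $d$ elements, then $K$ is covered by $\exp(Cd\log^2(em/\tau))$ sup-norm balls of radius $\tau$. In particular, if $\kappa(K)\le1$, every subset of $K$ contains a sup-norm $\tau$-net of itself whose cardinality has logarithm at most
$$C\tau^{-2}\log^2(em/\tau).\tag{3.5}$$

Let $\mathcal N_{\beta,\varrho}(K)$ be the set of all vectors $\big(\sum_{i=1}^na_i\psi_i(z_{j,i})\big)_{j\le m}$, where $n$ is arbitrary, $|a|\le1$, and:

- the vectors $z_j\in\mathbb R^n$ satisfy $|z_j|\le\varrho$, and $(\langle a',z_j\rangle)_{j\le m}\in K$ whenever $|a'|\le1$;
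- the functions $\psi_i\in C^2(\mathbb R)$ satisfy $\psi_i(0)=0$, $|\psi_i'|\le1$ and $|\psi_i''|\le\beta$.

The proof of the next lemma applies, neuron by neuron, the localisation argument that Srebro, Sridharan and Tewari [SST] used for smooth losses.

**Lemma 3.5.** *With a universal constant $C$,*
$$\kappa\big(\mathcal N_{\beta,\varrho}(K)\big)\le\big(1+C\beta\varrho\log^3(em)\big)\,\kappa(K).$$

*Proof.* Fix $J$ and write $|f|_J=(\sum_{j\in J}f_j^2)^{1/2}$. Decompose $\psi_i(t)=\psi_i'(0)t+\chi_i(t)$. The linear parts together contribute a vector of $K$. The vectors $f^i=(z_{j,i})_j$ also belong to $K$, and the Cauchy–Schwarz inequality gives $\sum_i|a_i|\,|f^i|_J\le\varrho\sqrt{\#J}$. It therefore suffices to prove that
$$\mathbb E\sup_{f,\chi}\frac{\big|\sum_{j\in J}\varepsilon_j\chi(f_j)\big|}{|f|_J}\le C\beta\,\kappa(K)\log^3(em),\tag{3.6}$$
where the supremum is over $f\in K$ with $|f|_J>0$ and over $\chi$ with $\chi(0)=\chi'(0)=0$ and $|\chi''|\le\beta$. By rescaling we may assume that $\beta=\kappa(K)=1$.

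If $|f|_J\le1$, the ratio is at most $1/2$. For $s\ge1$, let $\mathcal V_s$ be the set of vectors $(\chi(f_j))_{j\in J}$ with $|f|_J\le s$. It lies in the Euclidean ball of radius $s$.

Take a $\tau$-net of $\{f\in K:|f|_J\le s\}$ as in (3.5). Take also a uniform $\tau$-net of the derivatives $\chi'$ on $[-1,1]$. These derivatives are $1$-Lipschitz and vanish at $0$, so $e^{C/\tau}$ functions suffice. Let $\tilde f$ and $\tilde\chi$ be the resulting approximations. Since $|\chi'(t)|\le|t|$,
$$|\chi(f)-\tilde\chi(\tilde f)|_J\le\tau\big(|f|_J+|\tilde f|_J\big)+\tau|\tilde f|_J\le3\tau s .$$
Dudley's entropy bound, truncated at $\tau=m^{-1/2}$, now gives
$$\mathbb E\sup_{f\in\mathcal V_s}\Big|\sum_{j\in J}\varepsilon_jf_j\Big|\le Cs+Cs\int_{m^{-1/2}}^1\frac{\log(em/\tau)}\tau\,d\tau\le Cs\log^2(em).$$
Since $|f|_J\le\sqrt m$, we obtain (3.6) by summing over the $O(\log(em))$ dyadic ranges $s/2<|f|_J\le s$. ∎

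### 3.5. Main result

We first pass from approximations of the response to the risk.

**Lemma 3.6.** *Let $\mathcal H'\subset\mathcal H$. Suppose that each $H\in\mathcal H'$ has a measurable function $f_H(x,B)$ such that:*

1. *$\mathbb E_B|\langle\omega,z(T,x)\rangle-f_H(x,B)|\le\mathcal E$ for every input $x$;*
2. *for all inputs $x_1,\dots,x_m$, the set $K$ of the vectors $(f_H(x_j,B))_j$, over all $H$ and $B$, satisfies $\kappa(K)\le\kappa_*$, where $\kappa_*\ge1$.*

*Then*
$$\mathbb E\sup_{\mathcal H'}|\mathcal R-\widehat{\mathcal R}|\le C\big(\mathcal E+\kappa_*/\sqrt m\big)^{1/3}.$$

*Proof.* Let $\gamma\in(0,1]$ and $\vartheta(t)=\max(-1,\min(1,t/\gamma))$. The number $c=\langle\omega,y^0(T)\rangle+b$ does not depend on $x$. By (3.3),
$$\big|\mathbb E_BH(x)-\mathbb E_B\vartheta(c+f_H(x,B))\big|\le C\sqrt\gamma+\mathcal E/\gamma .$$
Since $|f_H|\le\kappa_*$, we may clip $c$ to $[-2\kappa_*,2\kappa_*]$ without changing $\vartheta(c+f_H)$. Bound the average over $B$ by a supremum and apply the contraction principle [LT, Theorem 4.12]. This gives
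$$\mathbb E\sup_H\Big|\sum_j\varepsilon_j\mathbb E_B\vartheta(c+f_H(x_j,B))\Big|\le\frac2\gamma\,\mathbb E\sup_{f\in K,\ |c|\le2\kappa_*}\Big|\sum_j\varepsilon_j(c+f_j)\Big|\le\frac{6\kappa_*\sqrt m}\gamma .$$
By symmetrisation, the quantity to be bounded is at most $C(\sqrt\gamma+Q/\gamma)$, where $Q=\mathcal E+\kappa_*/\sqrt m$. If $Q\le1$, choose $\gamma=Q^{2/3}$. Otherwise the claim is trivial. ∎

**Theorem 3.7.** *For every integer $A\ge1$ there is a constant $C=C(A,g,T)$ with the following property. Let $\phi$ be $1$-Lipschitz, let $L,m\ge1$ be integers and let $\lambda\in\{2,4,8,\dots\}$. For every input dimension and every data distribution,*
$$\mathbb E\sup_{\mathcal H}|\mathcal R-\widehat{\mathcal R}|\le\left[\rho\,C^L\left(\frac1{L!}+\lambda^{-A/4}+\frac{\lambda^A\big(\lambda\rho\log^3(em)\big)^L}{\sqrt m}\right)\right]^{1/3}.$$
*With probability at least $1-\delta$, the supremum exceeds this bound by at most $\sqrt{\log(1/\delta)/(2m)}$.*

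*Proof.* Fix inputs $x_1,\dots,x_m$. Let $K_{l,q}$ be the set of vectors $(\langle a,z^{l,q}(t,x_j)\rangle)_j$, over all admissible $n,W,u$, all paths $B$, all $t\le T$ and all $|a|\le1$.

The map $x\mapsto\langle a,\mathcal Kux(t)\rangle$ is a linear functional of norm at most $1$ on $L^2$. Moreover, $\mathbb E\|\sum_{j\in J}\varepsilon_jx_j\|_{L^2}\le\rho\sqrt{\#J}$. Hence $\kappa(K_{0,q})\le\rho$.

Next, we have
$$\langle a,\Psi_k(z^{l,q-k})(t)\rangle=2g\int_0^te^{-(t-s)}\sum_i\frac{(W^\top a)_i}g\,\psi_{i,s}\big(z_i^{l,q-k}(s)\big)\,ds,$$
where $\psi_{i,s}=\frac12\big(\phi_k(y_i^0(s)+\cdot)-\phi_k(y_i^0(s))\big)$ does not depend on the input. By Proposition 3.4, the sum over $i$, evaluated on the sample, belongs to $\mathcal N_{\lambda^{k+1},C\rho}(K_{l,q-k})$. Lemma 3.5 and (3.4) therefore give
$$\kappa(K_{l+1,q})\le\rho+C\rho\log^3(em)\sum_{k=0}^q\lambda^{k+1}\kappa(K_{l,q-k}).$$
By induction,
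$$\kappa(K_{l,q})\le\rho\lambda^q\big(C\lambda\rho\log^3(em)\big)^l .$$
Now apply Lemma 3.6 with $f_H=\langle\omega,z^{L,A}(T)\rangle$, taking $\mathcal E$ from Proposition 3.4. The last assertion follows from the bounded differences inequality. ∎

**Corollary 3.8.** *As $\rho\to\infty$, uniformly over $1$-Lipschitz activations,*
$$\log m_\varepsilon(\mathcal H)\le(2+o(1))\frac{\log^2\rho}{\log\log\rho}.$$
*This bound is attained by minimising the empirical risk to within $\varepsilon/2$. The same holds for every subclass of $\mathcal H$.*

*Proof.* Fix $\alpha\in(0,1)$. Let $\lambda$ be the power of two in $(\rho^\alpha,2\rho^\alpha]$, and take
$$A=\lceil8/\alpha\rceil,\qquad L=\Big\lceil(1+\alpha)\frac{\log\rho}{\log\log\rho}\Big\rceil,\qquad m=\big\lceil\rho^{(2+3\alpha)L}\big\rceil .$$
Then $C^L=\rho^{o(1)}$, $L!=\rho^{1+\alpha+o(1)}$ and $\lambda^A\log^{3L}(em)=\rho^{O(1)}$. After multiplication by $\rho C^L$, the three terms in Theorem 3.7 are at most $\rho^{-\alpha+o(1)}$, $\rho^{-1+o(1)}$ and $\rho^{O(1)-\alpha L/2}$. All three tend to zero.

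The excess risk of an approximate empirical minimiser is at most $\varepsilon/2+2\sup|\mathcal R-\widehat{\mathcal R}|$. Hence this value of $m$ suffices for large $\rho$. Since $\alpha$ is arbitrary, the result follows. ∎

**Remark 3.9.** The noise is essential. With the ReLU, no noise and constant inputs, (2.1) realises every network with one hidden layer and bounded spectral norms, up to a fixed factor. By [VSS, Theorem 1], these networks shatter arbitrarily large sets with a fixed margin.

**Remark 3.10.** At fixed $\rho$, one also has the rate $m^{-1/2}$, with a much larger constant. By the Cameron–Martin formula, $\mathbb E_BH(x)$ is the inner product in $L^2(\mathbb P)$ of $H(0)$ with the stochastic exponential of $\int\langle ux,dB\rangle$. Therefore
$$\Big|\sum_j\varepsilon_j\mathbb E_BH(x_j)\Big|^2\le\sum_{i,j}\varepsilon_i\varepsilon_je^{\langle ux_i,ux_j\rangle_{L^2}}\le\sum_{i,j}\varepsilon_i\varepsilon_je^{\langle x_i,x_j\rangle_{L^2}},$$
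where the second inequality follows from the Schur product theorem. This yields $\mathbb E\sup|\mathcal R-\widehat{\mathcal R}|\le e^{\rho^2/2}/\sqrt m$.

## 4. A study of the worst-case connectivity

From now on, constants may also depend on $\phi$. We set $\theta_\varepsilon=(1-2\varepsilon)/4$.

### 4.1. Reduction to fitting arbitrary labels

The following is the standard no-free-lunch argument.

**Lemma 4.1.** *Suppose that there are $N$ distinct inputs on which every labelling is fitted by some $H\in\mathcal H'$ with average loss at most $\theta_\varepsilon$. Then $m_\varepsilon(\mathcal H')\ge2\theta_\varepsilon N$.*

*Proof.* Choose the labelling uniformly at random and sample the inputs uniformly. Every rule errs with probability $1/2$ on an unseen input. For some labelling, its expected excess risk is therefore at least $\frac12(1-m/N)-\theta_\varepsilon$. This is at most $\varepsilon$ only if $m\ge2\theta_\varepsilon N$. ∎

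### 4.2. A switch built from a Hadamard matrix

Let $k$ be a power of two. Let $h_1,\dots,h_{k-1}\in\{-1,1\}^k$ be the non-constant columns of the Sylvester–Hadamard matrix. They are orthogonal, and each has $k/2$ entries of either sign.

A *block* consists of $2k$ neurons $(i,\pm)$, $1\le i\le k$. On a block we define the unit vectors
$$a=\frac1{\sqrt{2k}}\sum_i(\mathbf e_{i,+}-\mathbf e_{i,-}),\qquad f_c=\frac1{\sqrt{2k}}\sum_ih_c(i)(\mathbf e_{i,+}-\mathbf e_{i,-}),$$
and the *gate vectors* $(\mathbf e_{i,+}+\mathbf e_{i,-})/\sqrt2$. All these vectors are mutually orthogonal.

Suppose that an input along the gate vectors gives $\phi$ one slope where $h_c(i)=1$ and another where $h_c(i)=-1$. To first order, a signal entering along $f_c$ then appears in the output $\langle a,\phi(y)\rangle$. The block thus selects one of $k-1$ lines at an energy cost of order $k$. The fact that a coordinate-wise non-linearity can align orthogonal sign patterns also underlies the lower bound in [VSS]. We arrange such switches in a tree and follow the signal through the noise.

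### 4.3. Sharpness of the bound

**Theorem 4.2.** *Let $\phi$ be $1$-Lipschitz and not affine, let $g,T>0$ and let $\varepsilon\in(0,1/2)$. As $\rho\to\infty$,*
$$\log m_\varepsilon(\mathcal H)=(2+o(1))\frac{\log^2\rho}{\log\log\rho}.$$
*The same formula holds for $\mathcal H_W$, for a suitable nilpotent matrix $W=W(\rho)$ with $\|W\|\le g$.*

*Proof.* By Corollary 3.8, only the lower bound remains. We verify the assumption of Lemma 4.1 for a class $\mathcal H_W$. It then holds for $\mathcal H$ too.

*Step 1: two different slopes.* Let $\bar\phi_t(s)=\mathbb E\phi(s+\xi_1(t))$. Gaussian convolution is injective on bounded functions and $\phi'$ is not almost everywhere constant, so $\bar\phi_T'$ is not constant. By continuity, there are $T_0\in(0,T)$, $d\in(0,1]$ and real numbers $Q_+,Q_-$ such that the functions $G_\pm(t)=Q_\pm(1-e^{-t})$ satisfy
$$\bar\phi_t'(G_+(t))-\bar\phi_t'(G_-(t))\ge2d\qquad(T_0\le t\le T).\tag{4.1}$$
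For these times we also have $|\bar\phi_t''|\le C$.

*Step 2: the network.* Take a rooted tree of height $L$ in which every internal vertex has $k-1$ children. Attach a block to each internal vertex $v$, and write $a_v$ for its vector $a$. If $w$ is the $c$-th child of $v$, put $h_w=h_c$ and let $f_w$ be the vector $f_c$ of the block of $v$. Add one output neuron, and let $f_{\rm root}$ be its basis vector. For a constant $g_0\in(0,g]$ chosen below, set
$$W=g_0\sum_{v\text{ internal}}f_va_v^\top,\qquad\omega=f_{\rm root},\qquad b=0 .$$
The families $(f_v)$ and $(a_v)$ are orthonormal, so $\|W\|=g_0$. The matrix is nilpotent because all connections point towards the root.

The input has one channel for each gate vector and one data channel for each leaf. Given labels $s_w\in\{-1,1\}$ of the leaves, let $u$ map each gate channel to its gate vector, and the data channel of $w$ to $s_wf_w$. Then $\|u\|=1$.

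To each leaf we associate an input, which does not depend on the labels:

- For each edge from a vertex $v$ to its child $w$ on the path to this leaf, the $i$-th gate channel of $v$ carries the constant $\sqrt2\,Q_{h_w(i)}$.
- The data channel of the leaf carries $p\sqrt k\,(t-T_0)_+$, for a constant $p\in(0,1]$ chosen below.
- All other channels vanish.

The squared $L^2$-norm of this input is at most $C_1kL$.

*Step 3: symmetry.* Fix one of these inputs. For an internal vertex $w$, let $o_w=g_0\langle a_w,\phi(y)\rangle$. For a leaf $w$, let $o_w$ be $s_w$ times its data channel. The neurons in the block of $v$ satisfy
$$y_{v,i,\pm}=\xi_{v,i,\pm}+G_{v,i}\pm\frac1{\sqrt{2k}}\sum_{w\text{ child of }v}h_w(i)\,\mathcal Ko_w,\tag{4.2}$$
where $G_{v,i}$ is the deterministic contribution of the gate. The processes $o_w$ in this sum depend on disjoint subtrees. They are independent of each other and of the noise in the block of $v$.

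Negating all these $o_w$ and exchanging $\xi_{v,i,+}$ with $\xi_{v,i,-}$ negates $o_v$. By induction on the height, negating the data input replaces the law of each process $o_v$ by that of $-o_v$. This has three consequences:

- If no data enters the subtree of $v$, then $o_v$ is symmetric in law.
- Every $o_v$ is centred on $[0,T_0]$.
- It suffices to treat the case where the chosen leaf has label $+1$.

*Step 4: transmission of the mean.* Let $w_0,\dots,w_L$ be the path from the chosen leaf to the root, and let $\mu_l=\mathbb E\,\mathcal Ko_{w_l}$. These means would vanish with the data channel switched off. Comparing the two solutions by Gronwall's inequality gives
$$|\mu_l(t)|\le Cp\sqrt k .\tag{4.3}$$

Fix $t\in[T_0,T]$ and take $v=w_{l+1}$ in (4.2). The children other than $w_l$ contribute a sum of independent symmetric variables. Its law therefore depends neither on $i$ nor on the sign $\pm$. Let $\zeta$ have this law. By (3.2), $\mathbb E\zeta^2\le Cg_0^2$. Put
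$$F(s)=\mathbb E\big[\bar\phi_t(G_+(t)+\zeta+s)-\bar\phi_t(G_-(t)+\zeta+s)\big].$$
Then $|F''|\le C$. By (4.1), we can fix $g_0$, independently of $k$, $L$, $l$ and $t$, so that $d\le F'(0)\le2$.

Let $S=(2k)^{-1/2}\mathcal Ko_{w_l}(t)$. Since $h_{w_l}$ has $k/2$ entries of each sign, (4.2) gives
$$\mathbb E\,o_{w_{l+1}}(t)=g_0\sqrt{k/8}\ \mathbb E\big[F(S)-F(-S)\big]=\frac{g_0}2F'(0)\,\mu_l(t)+O\Big(\frac{\mu_l(t)^2+1}{\sqrt k}\Big).$$
The second equality uses Taylor's formula and the bound $\operatorname{Var}\mathcal Ko_{w_l}(t)\le C$.

By (4.3), we can fix $p$ so small that the part of the error involving $\mu_l^2$ is at most $\frac14g_0d\,|\mu_l|$. Both $\mu_l$ and $\mathbb E\,o_{w_{l+1}}$ vanish before $T_0$. On the whole of $[0,T]$ we can thus write
$$\mu_{l+1}=\mathcal K(\alpha_l\mu_l+\beta_l),\qquad\tfrac14g_0d\le\alpha_l(t)\le2g_0,\qquad|\beta_l(t)|\le Ck^{-1/2}.$$
Here $\mu_0=p\sqrt k\,\mathcal K(\cdot-T_0)_+\ge0$. We iterate this linear recursion, using that $\mathcal K$ preserves positivity and that $\mathcal K^j$ has kernel $e^{-t}t^{j-1}/(j-1)!$. The result is
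$$\mu_L(T)\ge p\sqrt k\,\Big(\frac{g_0d}4\Big)^Le^{-T}\,\frac{(T-T_0)^{L+2}}{(L+2)!}-Ck^{-1/2}.\tag{4.4}$$

*Step 5: conclusion.* Fix $\alpha\in(0,1)$ and take $L=\lfloor(1-\alpha)\log\rho/\log\log\rho\rfloor$. Let $k$ be the largest power of two with $C_1kL\le\rho^2$. Then $k=\rho^{2-o(1)}$ and $(L+2)!=\rho^{1-\alpha+o(1)}$, so (4.4) gives $\mu_L(T)\ge\rho^{\alpha-o(1)}$.

The state of the output neuron at time $T$ has mean $\mu_L(T)$, and variance at most $C$ by (3.2). By Chebyshev's inequality, the probability of a wrong label tends to zero, uniformly over leaves and labellings. Lemma 4.1 applies with $N=(k-1)^L$, and
$$\log N=\big(2(1-\alpha)-o(1)\big)\frac{\log^2\rho}{\log\log\rho}.$$
Since $\alpha$ is arbitrary, the theorem follows. ∎

**Remark 4.3.** Only $u$ depends on the labels in this construction, and $g$ may be as small as we like. The polynomial bound of [BBNR] therefore fails for every non-affine Lipschitz activation, even when the dynamics are contractive and the connectivity and the read-out are frozen.

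## 5. Randomly generated connectivity

We now let $W$ have independent $\mathcal N(0,g^2/n)$ entries, independent of $B$. The gain $g>0$ is arbitrary. We assume that $\phi$ is *sigmoidal*: it is bounded and of class $C^2$, with $0<\phi'\le1$ and $\phi''$ bounded. The hyperbolic tangent is an example. Since $\phi'$ is integrable and Lipschitz, it tends to zero at infinity.

The event $\Omega_n=\{\|W\|\le3g\}$ has probability tending to one [DS]. On this event, the results of Section 3 apply with $3g$ in place of $g$.

### 5.1. Influence of one neuron on another

We use the classical leave-one-out method. For a deterministic forcing $ux$, let $y^{(i)}$ be the solution when row $i$ of $W$ is set to zero, and $y^{[i]}$ the solution when column $i$ is set to zero. Write $W_i$ for row $i$ and put $N_i(t)=\langle W_i,\phi(y^{(i)}(t))\rangle$.

**Lemma 5.1.** *Given $B$ and the other rows, $N_i(t)$ is centred Gaussian with variance at most $C$. On $\Omega_n$,*
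$$\sup_t|y-y^{(i)}|\le C\int_0^T|N_i|,\qquad\sup_t|y-y^{[i]}|\le C .$$

*Proof.* The process $y^{(i)}$ is independent of $W_i$ and $\phi$ is bounded, which gives the first claim. Evaluated along $y^{(i)}$, the original and modified drifts differ by $N_i\mathbf e_i$. Evaluated along $y^{[i]}$, they differ by $\phi(y_i^{[i]})W\mathbf e_i$, which is bounded on $\Omega_n$. Gronwall's inequality gives both estimates. ∎

Let $D(t)=\operatorname{diag}\phi'(y^0(t))$, and let $U(t,s)$ be the propagator of the linear equation with matrix $-I+WD(t)$. It depends on $W$ and $B$, but on no trained parameter. Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and put
$$\tau_n=\int_0^T\!\!\int_0^t\|U(t,s)W\|_{\max}\,ds\,dt .$$

**Lemma 5.2.** *We have $\mathbb E[\mathbf 1_{\Omega_n}\tau_n]\to0$ as $n\to\infty$.*

*Proof.* For fixed times $t_1,\dots,t_l$, let $D_q=D(t_q)$ and $P_l=WD_1W\cdots D_lW$, with $P_0=W$. Then
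$$U(t,s)W=e^{-(t-s)}\sum_{l\ge0}\int_{t>t_1>\dots>t_l>s}P_l\,dt_1\cdots dt_l ,$$
and $\|P_l\|\le(3g)^{l+1}$ on $\Omega_n$. By dominated convergence, it suffices to show that $\|P_l\|_{\max}\to0$ in probability for fixed $l$ and fixed times.

Jensen's inequality gives $\mathbb E\exp(T^{-1}\int_0^T|N_i|)\le C$. Hence $\max_i\int_0^T|N_i|\le C\log n$ with probability tending to one. We work on the intersection of this event with $\Omega_n$.

Fix $i$, and mark with a tilde the quantities computed with row $i$ set to zero. By Lemma 5.1, the diagonal of $D_q-\widetilde D_q$ has Euclidean norm at most $C\log n$. Therefore
$$D_qW-\widetilde D_q\widetilde W=(D_q-\widetilde D_q)\widetilde W+D_q\mathbf e_iW_i^\top$$
has norm at most $C\log n$ as a map from $\ell^2$ to $\ell^1$. Telescoping gives
$$(P_l)_{ij}=W_i^\top\widetilde D_1\widetilde W\cdots\widetilde D_l\widetilde W\mathbf e_j+\sum_{q=1}^l\mathbf e_i^\top P_{q-1}\big(D_qW-\widetilde D_q\widetilde W\big)\widetilde D_{q+1}\widetilde W\cdots\widetilde D_l\widetilde W\mathbf e_j .$$
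Given $B$ and the other rows, the first term is centred Gaussian with variance at most $g^2\|\widetilde W\|^{2l}/n$. Also $\|\widetilde W\|\le\|W\|$. A union bound over $i$ and $j$ shows that, with probability tending to one,
$$\|P_l\|_{\max}\le C_l\log n\,\Big(n^{-1/2}+\sum_{q<l}\|P_q\|_{\max}\Big).$$
By induction, $\|P_l\|_{\max}\le C_l(\log n)^{l+1}/\sqrt n$ with probability tending to one. ∎

### 5.2. Sample complexity of the reservoir

Lemma 5.2 implies that, in a large random network, the signal passes through the non-linearity essentially only once. This accounts for one extra factor $\rho^2$ compared with the linear case.

**Theorem 5.3.** *Let $\phi$ be sigmoidal, let $g,T>0$, $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. There are constants $c_0,C_0,\rho_0>0$ with the following property. For every $\rho\ge\rho_0$ and all sufficiently large $n$, with probability at least $1-\delta$ over $W$,*
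$$c_0\,\rho^4\le m_\varepsilon(\mathcal H_W)\le C_0\,\rho^4\log^6\rho .$$

*Proof of the upper bound.* Work on $\Omega_n$, and let $\chi_t(f)=\phi(y^0(t)+f)-\phi(y^0(t))-D(t)f$. Variation of constants gives
$$z(t)=z^{\rm lin}(t)+\int_0^tU(t,s)W\chi_s(z(s))\,ds,\qquad z^{\rm lin}(t)=\int_0^tU(t,s)ux(s)\,ds .$$
Both $z$ and $z^{\rm lin}$ are bounded by $C\rho$, and $\|\chi_s(z(s))\|_{\ell^1}\le C\rho^2$. Consequently,
$$\|z(t)-z^{\rm lin}(t)\|_{\ell^\infty}\le C\rho^2\int_0^t\|U(t,s)W\|_{\max}\,ds .$$
Moreover, $|\chi_t(f)-\chi_t(\tilde f)|\le C(|f|+|\tilde f|)\|f-\tilde f\|_{\ell^\infty}$. It follows that
$$\hat z=z^{\rm lin}(T)+\int_0^TU(T,s)W\chi_s(z^{\rm lin}(s))\,ds$$
satisfies $|z(T)-\hat z|\le C\rho^3\tau_n$, simultaneously for all $u$ and $x$.

The projections of $z^{\rm lin}(t)$ on vectors of norm at most one are linear functionals of $x$ of norm at most $C$. On any sample, they form a set with $\kappa\le C\rho$. One application of Lemma 3.5 gives $\kappa\le C\rho^2\log^3(em)$ for the functions $\langle\omega,\hat z\rangle$. By Lemma 3.6, conditionally on $W$,
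$$\mathbb E\sup_{\mathcal H_W}|\mathcal R-\widehat{\mathcal R}|\le C\Big(\rho^3\,\mathbb E_B\tau_n+\frac{\rho^2\log^3(em)}{\sqrt m}\Big)^{1/3}.$$
The first term in the bracket tends to zero in probability by Lemma 5.2. The second is as small as required when $m$ is a large enough multiple of $\rho^4\log^6\rho$. We conclude as in Corollary 3.8.

*Proof of the lower bound.* Put $\theta=\delta\theta_\varepsilon/6$. We will choose constants $Q$, $\eta\le\min(1,T/2)$ and $P$, in this order and independently of $\rho$.

*Step 1: the inputs.* Regard the first $2k$ neurons as a block. Use $k$ gate channels, and data channels $(c,j)$ for $1\le c<k$ and $1\le j\le k$. Given labels $s_{cj}$, let $u$ map the gate channels to the gate vectors, and channel $(c,j)$ to $s_{cj}k^{-1/2}f_c$. Then $\|u\|=1$. Take $\omega=Wa/|Wa|$ and $b=0$.

The input $x_{cj}$ equals $\sqrt2\,Q$ on the gates with $h_c(i)=-1$, equals $P\sqrt k\,(t-T+\eta)_+$ on channel $(c,j)$, and vanishes elsewhere. Its squared norm is at most $C(Q^2+P^2)k$, so we may take $k$ of order $\rho^2$. This gives $k(k-1)$ inputs, a number of order $\rho^4$.

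The forcing $ux_{cj}$ depends only on $c$ and on $s=s_{cj}$. Let $\bar y$ be the solution with the data channel switched off, and let $\Delta=y-\bar y$. The label is the sign of
$$\langle Wa,\bar y(T)\rangle+\langle Wa,\Delta(T)\rangle .$$

*Step 2: the first term is bounded.* Consider a neuron $q$ of the block. Given $B$ and the other columns, $\langle W\mathbf e_q,\bar y^{[q]}(T)\rangle$ is centred Gaussian with variance $g^2|\bar y^{[q]}(T)|^2/n$. The event that the matrix without column $q$ has norm at most $3g$ contains $\Omega_n$ and is independent of that column. On this event,
$$|\bar y^{[q]}(T)|\le|\xi(T)|+C\big(\sqrt n+Q\sqrt k\big).$$
For $n\ge kQ^2$, Lemma 5.1 therefore gives $\mathbb E[\mathbf 1_{\Omega_n}\langle W\mathbf e_q,\bar y(T)\rangle^2]\le C$.

Let $X_i=\langle W(\mathbf e_{i,+}-\mathbf e_{i,-}),\bar y(T)\rangle$. Exchanging the neurons $(i,+)$ and $(i,-)$ preserves the law of $(W,B)$, the gates and $\Omega_n$. It negates $X_i$ and leaves the other $X_{i'}$ unchanged. The variables $\mathbf 1_{\Omega_n}X_i$ are thus orthogonal, and
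$$\mathbb E\big[\mathbf 1_{\Omega_n}\langle Wa,\bar y(T)\rangle^2\big]=\frac1{2k}\sum_i\mathbb E[\mathbf 1_{\Omega_n}X_i^2]\le C_2,\tag{5.1}$$
where $C_2$ does not depend on $Q$ or $k$.

*Step 3: expansion of the second term.* Let $\pi=P\,\mathcal K(\cdot-T+\eta)_+$, so that $0\le\pi\le P\eta^2$. We have
$$\Delta=s\pi f_c+\mathcal KW\big[\phi(\bar y+\Delta)-\phi(\bar y)\big],$$
and $\Delta$ vanishes before $T-\eta$. On $\Omega_n$, Gronwall's inequality gives $|\Delta-s\pi f_c|\le CP\eta^3$. The non-zero entries of $f_c$ have size $(2k)^{-1/2}$, so Taylor's formula gives, in Euclidean norm,
$$\phi(\bar y+\Delta)-\phi(\bar y)=s\pi\operatorname{diag}(\phi'(\bar y))f_c+O\big(P\eta^3+P^2k^{-1/2}\big).$$
As $n\to\infty$ with $k$ fixed, the leading $2k\times2k$ submatrices of $W$ and $W^\top W$ converge in probability to $0$ and $g^2I$. Therefore
$$s\langle Wa,\Delta(T)\rangle=g^2\,\mathcal K\pi(T)\int h_c(i)\,\phi'(\bar y_{i,\pm}(t))\,d\nu+O\big(P\eta^4+P^2k^{-1/2}\big)+o_{\mathbb P}(1).\tag{5.2}$$
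Here $\nu$ is the product of the uniform law on the block and the law on $[T-\eta,T]$ with density proportional to $e^{-(T-t)}\pi(t)$.

*Step 4: the integral in (5.2) is positive.* Let $Z_q=\xi_q+\mathcal K\langle W_q,\phi(\bar y)\rangle$, which is $\bar y_q$ minus the contribution of its gate. By Lemma 5.1, $\mathbb E[\mathbf 1_{\Omega_n}Z_q(t)^2]\le C_3$, uniformly in $Q$ and $k$. Hence, on $\Omega_n$ and outside an event of probability at most $\theta$,
$$\int Z^2\,d\nu\le V:=C_3/\theta .$$

The part of the block where $h_c(i)=1$ has $\nu$-mass $1/2$, and its gates are zero. Since $\nu(|Z|>2\sqrt V)\le1/4$, this part contributes at least
$$2d:=\tfrac14\min_{|t|\le2\sqrt V}\phi'(t)>0 .$$
On the other part, the gates add at least $Q'=Q(1-e^{-T/2})$ to the state. The integral of $\phi'$ over this part is at most $\sup_{t\ge Q'/2}\phi'(t)+4V/Q'^2$. Choose $Q$ so that this is at most $d$. The integral in (5.2) is then at least $d$.

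*Step 5: conclusion.* We have $\mathcal K\pi(T)\ge e^{-T}P\eta^3/6$. Choose $\eta$ so that the error $O(P\eta^4)$ in (5.2) is at most $g^2de^{-T}P\eta^3/12$. Then choose $P$ so that this last quantity exceeds $\sqrt{C_2/\theta}+1$. For $\rho\ge\rho_0$, the error $O(P^2k^{-1/2})$ is at most $1/2$.

By (5.1) and (5.2), for each $c$ and all large $n$, the network returns the label $s$ for both values of $s$ with probability at least $1-3\theta$ over $(W,B)$. Average the conditional probability of failure given $W$ over $c$. By Markov's inequality, this average is at most $\theta_\varepsilon$ with probability at least $1-\delta/2$. For such $W$, every labelling of the $k(k-1)$ inputs is fitted with average loss at most $\theta_\varepsilon$, and Lemma 4.1 applies. ∎

## References

[AB] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

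[ABCH] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44, 1997.

[BBNR] W. Bartolomaeus, Y. Boutaib, S. Nestler and H. Rauhut. Path classification by stochastic linear recurrent neural networks. arXiv:2108.03090, 2021.

[BFT] P. L. Bartlett, D. J. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[Bog] V. I. Bogachev. *Gaussian Measures.* American Mathematical Society, 1998.

[CG] R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* 126, 2016.

[Dav] A. M. Davie. Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, 2007.

[DS] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

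[FA] A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423, 2023.

[FMVB] A. Fermanian, P. Marion, J.-P. Vert and G. Biau. Framing RNN as a kernel method: a neural ODE approach. arXiv:2106.01202, 2021.

[FO] *A sample complexity bound for deep neural networks with Frobenius and operator norm constraints.* arXiv:2612.08890, 2026.

[GRS] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[HR] J. Hanson and M. Raginsky. Rademacher complexity of neural ODEs via Chen–Fliess series. arXiv:2401.16655, 2024.

[KS] P. Koiran and E. D. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.* 86, 1998.

[Lê] K. Lê. A stochastic sewing lemma and applications. *Electron. J. Probab.* 25, 2020.

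[LT] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[Mar] P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. arXiv:2305.06648, 2023.

[MS] R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.

[SST] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[VSS] G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.
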